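\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\sign}{\operatorname{sign}}

\title{A Short Proof of the Detection Bounds\\ for Correlated Gaussian Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two databases each record $d$ Gaussian features of $n$ users. They are either
independent or $\rho$-correlated under a hidden matching of the users. K and
Nazer proved that the two cases can be distinguished when $d\rho^2\to\infty$,
and cannot be distinguished when $d\rho^2\sqrt{n}\to0$ and $d=\Omega(\ln n)$.
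Later work showed that $d\rho^2\to0$ suffices for the converse, using either the
cycle structure of random permutations or Hermite expansions. This note proves
the stronger converse with neither tool. After one product is multiplied out,
the Cauchy--Schwarz inequality bounds the second moment of the likelihood ratio
by a geometric series, uniformly in $n$. A short proof of the achievability
bound, with its original exponents, is also given.
\end{abstract}

\section{Introduction}

Removing the names from a database does not always protect its users, since its
rows may be matched to those of a correlated database in which the names are
still present~\cite{NS}. Cullina et al.~\cite{CMK} modeled this attack as the
recovery of a hidden permutation, and Dai et al.~\cite{DCK} treated the case of
Gaussian features. K and Nazer~\cite{KN} posed the preliminary \emph{detection}
question of whether the two databases are correlated at all. They proved an
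achievability theorem and a converse theorem, and most of their work goes into
the converse.

This note reproves both theorems from first principles. The converse rests on
one observation. Write the likelihood ratio of a single pair of entries as
$1+f$, and multiply out the product over users. The resulting terms are indexed
by sets of users, and two terms are orthogonal unless they involve exactly the
same entries of both databases. There are $\binom nk$ sets of $k$ users, and two
independent random permutations send such a set to the same image with
probability $1/\binom nk$. These factors cancel, so the bound does not grow
with $n$.

\subsection{Related Work}

The converse in~\cite{KN} factors the second moment over the cycles of a
permutation, evaluates each cycle by a circulant determinant, and then truncates
the likelihood ratio with the help of two concentration inequalities. Elimelech
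and Huleihel~\cite{EH1} reached the sharp condition $d\rho^2\to0$ by a finer
analysis of the cycle counts. Paslev and Huleihel~\cite{PH} extended this to
other distributions, using the spectrum of the likelihood kernel and Poisson
approximation.

The simplest earlier proofs that we know follow one of two routes. Elimelech and
Huleihel~\cite{EH2} expand the likelihood ratio in Hermite polynomials, compute
its coefficients, and bound Parseval's sum by a generating function for integer
partitions. Bai and Hsing~\cite{BH}, working on the older \emph{broken sample}
problem, and Jiao, Wu and Xu~\cite{JWX} diagonalize the likelihood kernel,
decompose the permutation into cycles, and sum by P\'olya's cycle index formula.
Both routes evaluate the second moment exactly before bounding it. Our argument
skips that evaluation. It needs no eigenfunctions, cycles, generating functions
or truncation, and its only Gaussian calculation is one two-dimensional
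integral.

The ingredients are not new. Our expansion is a Hoeffding
decomposition~\cite{Hoe}, and Harchaoui, Liu and Pal~\cite{HLP} decompose
products of the same form in their study of discrete Schr\"odinger bridges. Han
and Niles-Weed~\cite{HN} use a similar centered expansion to bound a different
$\chi^2$-divergence, that of a permutation mixture from its i.i.d.\ counterpart.
They also arrive at a geometric series, by way of a new Maclaurin-type
inequality. A count analogous to our $1/\binom nk$ is made for Hermite
multi-indices in~\cite{EH2}, and averaging over two independent permutations is
the Ingster--Suslina method~\cite{IS}. Our key inequality,
Lemma~\ref{lem:second}, can also be deduced from the exact formula
of~\cite[Theorem~1]{JWX}. What we contribute is its direct proof.

\subsection{Outline}

Section~\ref{sec:problem} sets up the testing problem and
Section~\ref{sec:results} states the two theorems. They are proved in
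Sections~\ref{sec:ach} and~\ref{sec:conv}, which can be read independently and
use no result from the papers above.

\section{Problem Statement}\label{sec:problem}

\noindent\textbf{Notation.} Let $[n]=\{1,\dots,n\}$ and let $S_n$ be the group
of permutations of $[n]$. For $\sigma\in S_n$, the image of an index $i$ is
$\sigma_i$ and the image of a set $A\subseteq[n]$ is $\sigma(A)$. We write
$\mu=\mathcal N(0,\id_d)$.

\subsection{Probabilistic Database Model}

The two databases are $X^n=(X_1,\dots,X_n)$ and $Y^n=(Y_1,\dots,Y_n)$, with
entries in $\RR^d$. Fix a known $\rho$ with $0<|\rho|<1$. Let $P_{XY}$ be the
law on $\RR^d\times\RR^d$ whose $d$ coordinate pairs are independent centered
Gaussians with covariance
\[
\Sigma=\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix}.
\]
Both marginals of $P_{XY}$ equal $\mu$.

\subsection{Detection}

The hypotheses are
\begin{align*}
H_0&:\ X_1,\dots,X_n,Y_1,\dots,Y_n\text{ are i.i.d.\ with law }\mu,\\
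H_1&:\ (X_1,Y_{\sigma_1}),\dots,(X_n,Y_{\sigma_n})\text{ are i.i.d.\ with law }
P_{XY},\text{ for some }\sigma\in S_n.
\end{align*}
Call the corresponding laws $\PP_0$ and $\PP_{1|\sigma}$, and let $\E_0$ be
expectation under $\PP_0$. A test is a measurable $\{0,1\}$-valued function
$\phi$ of $(X^n,Y^n)$. Its risk and the minimax risk are
\[
R(\phi)=\PP_0\{\phi=1\}+\max_{\sigma\in S_n}\PP_{1|\sigma}\{\phi=0\},
\qquad R^*=\inf_\phi R(\phi).
\]
A constant test has risk $1$, so $R^*\le1$.

\section{Main Results}\label{sec:results}

The test of~\cite{KN} uses the statistic
\[
T=\sign(\rho)\sum_{i,j}X_i^\tr Y_j .
\]
Let $\phi_{T,t}$ be the test that outputs $1$ exactly when $T\ge t$. The first
result is~\cite[Theorem~1]{KN}.

\begin{theorem}[Detection Achievability]\label{thm:ach}
For every $\gamma\in(0,4\rho^2)$, the threshold $t=\sqrt\gamma\,dn/2$ gives
\begin{equation}\label{eq:ach}
R(\phi_{T,t})\le
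\exp\Big(-\frac d2\,g_{\mathrm{FA}}(\gamma)\Big)
+\exp\Big(-\frac d2\,g_{\mathrm{MD}}(\gamma)\Big),
\end{equation}
where
\begin{align*}
g_{\mathrm{FA}}(\gamma)&=\sqrt{1+\gamma}-1-\ln\frac{1+\sqrt{1+\gamma}}{2},\\
g_{\mathrm{MD}}(\gamma)&=\frac{\sqrt{(1-\rho^2)^2+\gamma}-\sqrt{\rho^2\gamma}}{1-\rho^2}
-1-\ln\frac{1-\rho^2+\sqrt{(1-\rho^2)^2+\gamma}}{2}.
\end{align*}
At $\gamma=\rho^2$, and hence after optimizing over $\gamma$, the right side
of~\eqref{eq:ach} is at most $2\exp(-d\rho^2/60)$.
\end{theorem}

\begin{theorem}[Detection Converse]\label{thm:conv}
For all $n,d\ge1$ and all $\rho$ with $d\rho^2<1/2$,
\[
R^*\ge1-\frac12\sqrt{\frac{d\rho^2}{1-2d\rho^2}} .
\]
In particular, $R^*\to1$ whenever $d\rho^2\to0$, however $n$ and $d$ vary.
\end{theorem}

The converse of~\cite[Theorem~2]{KN} states that $R^*\to1$ as $n,d\to\infty$ if
$\rho^2=o(1/(d\sqrt n))$ and $d=\Omega(\ln n)$. The first of these assumptions
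already implies $d\rho^2\to0$, so Theorem~\ref{thm:conv} contains that result.
It also contains the improvement in~\cite[Theorem~3]{EH1}.

\begin{remark}
Theorem~\ref{thm:conv} concerns the regime in which no test does better than
guessing. The exact calculations of~\cite{BH,EH2,JWX} also address a different
question, namely when $R^*$ stays bounded away from $0$ at larger correlations.
That question is not part of the theorems of~\cite{KN}, and we do not pursue it.
\end{remark}

\section{Achievability}\label{sec:ach}

As in~\cite{KN}, we apply the Chernoff bound. We shorten the argument by
treating both hypotheses in one calculation, and by obtaining the final estimate
from a fixed Chernoff parameter instead of from the closed forms of the
exponents. Put $r=|\rho|$. Set $c=0$ under $\PP_0$ and $c=r$ under
$\PP_{1|\sigma}$.

\begin{lemma}\label{lem:mgf}
For $s$ in the interval $J_c=\big(-\frac1{1-c},\frac1{1+c}\big)$, we have
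$\E\,e^{sT/n}=D_c(s)^{-d/2}$, where
\[
D_c(s)=\big(1-(1+c)s\big)\big(1+(1-c)s\big)=1-2cs-(1-c^2)s^2 .
\]
\end{lemma}

\begin{proof}
The vectors $U=n^{-1/2}\sum_iX_i$ and $V=\sign(\rho)\,n^{-1/2}\sum_jY_j$ are
jointly Gaussian. Each has law $\mu$, and their cross-covariance is $c\,\id_d$,
whatever $\sigma$ is. Thus $U+V$ and $U-V$ are independent, with covariances
$2(1\pm c)\id_d$, and
\[
\frac Tn=U^\tr V=\frac{\|U+V\|^2-\|U-V\|^2}{4}=\frac{1+c}{2}\,Q_+-\frac{1-c}{2}\,Q_-
\]
for independent chi-squared variables $Q_\pm$ with $d$ degrees of freedom. Now
use $\E\,e^{aQ_\pm}=(1-2a)^{-d/2}$ for $a<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
For $s\in J_c$, let $G_c(s)=s\sqrt\gamma+\ln D_c(s)$. The Chernoff bound gives
\[
\PP_0\{T\ge t\}\le e^{-\frac d2G_0(s)}\quad(s\ge0),
\qquad
\PP_{1|\sigma}\{T<t\}\le e^{-\frac d2G_r(s)}\quad(s\le0).
\]
The function $G_c$ is concave and tends to $-\infty$ at both ends of $J_c$. Its
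slope at $0$ is $\sqrt\gamma-2c$, and $0<\sqrt\gamma<2r$. So the maximizer is
positive for $c=0$ and negative for $c=r$, and may be used in both bounds.

To find the maximum, put $b=1-c^2$ and $q=\sqrt{b^2+\gamma}$. In the variable
$u=c+bs\in(-1,1)$,
\[
G_c=\frac{(u-c)\sqrt\gamma}{b}+\ln\frac{1-u^2}{b}.
\]
The derivative vanishes when $\sqrt\gamma\,(1-u^2)=2bu$, that is, at
$u=(q-b)/\sqrt\gamma$. There $(1-u^2)/b=2/(q+b)$, so
\[
\max G_c=\frac{q-c\sqrt\gamma}{b}-1-\ln\frac{b+q}{2}.
\]
This is $g_{\mathrm{FA}}(\gamma)$ for $c=0$ and $g_{\mathrm{MD}}(\gamma)$ for
$c=r$, which proves~\eqref{eq:ach}.

Finally, take $\gamma=r^2$. By concavity, $\ln(1+ar^2)\ge r^2\ln(1+a)$ for every
$a>-1$. Hence
\begin{align*}
g_{\mathrm{FA}}(r^2)&\ge G_0(r/2)=\frac{r^2}{2}+\ln\Big(1-\frac{r^2}{4}\Big)
\ge\Big(\frac12+\ln\frac34\Big)r^2,\\
g_{\mathrm{MD}}(r^2)&\ge G_r(-r/2)=-\frac{r^2}{2}+\ln\Big(1+\frac{3r^2}{4}+\frac{r^4}{4}\Big)
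\ge\Big(\ln\frac74-\frac12\Big)r^2 .
\end{align*}
The two constants are $0.21\ldots$ and $0.059\ldots$, and both exceed $1/30$.
\end{proof}

\section{Converse}\label{sec:conv}

Write the density of $P_{XY}$ with respect to $\mu\otimes\mu$ as $1+f(x,y)$.
Because both marginals of $P_{XY}$ are $\mu$, the function $f$ is centered in
each variable separately:
\begin{equation}\label{eq:centered}
\int f(x,y)\,\mu(\mathrm dx)=0\ \text{ for all }y,
\qquad
\int f(x,y)\,\mu(\mathrm dy)=0\ \text{ for all }x.
\end{equation}
Let $\delta=\E_0\,f(X_1,Y_1)^2$. The likelihood ratio of $\PP_{1|\sigma}$ to
$\PP_0$, and its average over $\sigma$, are
\[
L_\sigma=\prod_{i=1}^n\big(1+f(X_i,Y_{\sigma_i})\big),
\qquad
L=\frac1{n!}\sum_{\sigma\in S_n}L_\sigma .
\]

\begin{lemma}\label{lem:second}
If $\delta<\infty$, then $\E_0L^2\le1+\delta+\delta^2+\dots+\delta^n$.
\end{lemma}

\begin{proof}
Multiplying out the product gives
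\[
L_\sigma=\sum_{A\subseteq[n]}F_{A,\sigma},
\qquad\text{where}\quad
F_{A,\sigma}=\prod_{i\in A}f(X_i,Y_{\sigma_i}).
\]
The factors of $F_{A,\sigma}$ are independent under $\PP_0$, so
$\E_0F_{A,\sigma}^2=\delta^{|A|}$. By Cauchy--Schwarz, every product
$F_{A,\sigma}F_{B,\tau}$ is integrable, with mean at most $\delta^{(|A|+|B|)/2}$.

If $A\ne B$, some $X_i$ occurs in exactly one factor $f$ of this product. If
$\sigma(A)\ne\tau(B)$, some $Y_j$ does. In either case, integrating out that
variable first shows by~\eqref{eq:centered} that the mean is zero. Therefore
\[
\E_0\,L_\sigma L_\tau\le\sum_{A\subseteq[n]}\delta^{|A|}\,\mathbf 1\{\sigma(A)=\tau(A)\}.
\]
Average over independent uniform $\sigma,\tau\in S_n$. The sets $\sigma(A)$ and
$\tau(A)$ are then independent uniform subsets of size $|A|$, so
\[
\E_0L^2\le\sum_{A\subseteq[n]}\frac{\delta^{|A|}}{\binom n{|A|}}
=\sum_{k=0}^n\delta^k. \qedhere
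\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
A maximum over $\sigma$ is at least the average, and $\E_0L=1$. So every test
$\phi$ satisfies
\begin{equation}\label{eq:risk}
1-R(\phi)\le\E_0\big[(L-1)\phi\big]\le\frac12\,\E_0|L-1|\le\frac12\sqrt{\E_0L^2-1}.
\end{equation}
It remains to compute $\delta$. The matrix $2\Sigma^{-1}-\id_2$ has eigenvalues
$\frac{1-\rho}{1+\rho}$ and $\frac{1+\rho}{1-\rho}$, so it is positive definite
with determinant $1$. Since the $d$ features are independent,
\[
1+\delta=\E_0\big(1+f(X_1,Y_1)\big)^2
=\bigg(\int_{\RR^2}\frac{e^{-\frac12z^\tr(2\Sigma^{-1}-\id_2)z}}{2\pi\det\Sigma}\,\mathrm dz\bigg)^{d}
=(1-\rho^2)^{-d}.
\]
Bernoulli's inequality $(1-\rho^2)^d\ge1-d\rho^2$ gives
$\delta\le d\rho^2/(1-d\rho^2)<1$. By Lemma~\ref{lem:second},
\[
\E_0L^2-1\le\frac{\delta}{1-\delta}\le\frac{d\rho^2}{1-2d\rho^2},
\]
and substituting this into~\eqref{eq:risk} completes the proof.
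\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:second} uses only~\eqref{eq:centered}, so it applies
to any pair law whose $\chi^2$-divergence $\delta$ from the product of its
marginals is finite. In that generality the lemma is sharp for every $n$. For
uniform signs with correlation $\rho$ we have $f(x,y)=\rho xy$. Then
$F_{A,\sigma}$ depends on $\sigma$ only through $\sigma(A)$, and the lemma holds
with equality.
\end{remark}

\begin{thebibliography}{99}

\bibitem{NS}
A.~Narayanan and V.~Shmatikov, ``Robust de-anonymization of large sparse
datasets,'' in \emph{IEEE Symposium on Security and Privacy}, 2008.

\bibitem{CMK}
D.~Cullina, P.~Mittal, and N.~Kiyavash, ``Fundamental limits of database
alignment,'' in \emph{IEEE International Symposium on Information Theory}, 2018.
arXiv:1805.03829.

\bibitem{DCK}
O.~E.~Dai, D.~Cullina, and N.~Kiyavash, ``Database alignment with Gaussian
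features,'' in \emph{AISTATS}, 2019. arXiv:1903.01422.

\bibitem{KN}
Z.~K and B.~Nazer, ``Detecting correlated Gaussian databases,''
arXiv:2206.12011, 2022.

\bibitem{EH1}
D.~Elimelech and W.~Huleihel, ``Phase transitions in the detection of correlated
databases,'' arXiv:2302.03380, 2023.

\bibitem{PH}
V.~Paslev and W.~Huleihel, ``Testing dependency of unlabeled databases,''
arXiv:2311.05874, 2023.

\bibitem{EH2}
D.~Elimelech and W.~Huleihel, ``Detection of correlated random vectors,''
arXiv:2401.13429, 2024.

\bibitem{BH}
Z.~Bai and T.~Hsing, ``The broken sample problem,'' \emph{Probability Theory and
Related Fields}, vol.~131, pp.~528--552, 2005.

\bibitem{JWX}
S.~Jiao, Y.~Wu, and J.~Xu, ``The broken sample problem revisited: Proof of a
conjecture by Bai-Hsing and high-dimensional extensions,'' arXiv:2503.14619,
2025.

\bibitem{Hoe}
W.~Hoeffding, ``A class of statistics with asymptotically normal distribution,''
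\emph{Annals of Mathematical Statistics}, vol.~19, pp.~293--325, 1948.

\bibitem{HLP}
Z.~Harchaoui, L.~Liu, and S.~Pal, ``Asymptotics of discrete Schr\"odinger
bridges via chaos decomposition,'' arXiv:2011.08963, 2020.

\bibitem{HN}
Y.~Han and J.~Niles-Weed, ``Approximate independence of permutation mixtures,''
arXiv:2408.09341, 2024.

\bibitem{IS}
Y.~I.~Ingster and I.~A.~Suslina, \emph{Nonparametric Goodness-of-Fit Testing
Under Gaussian Models}. Springer, 2003.

\end{thebibliography}

\end{document}
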